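# On the Problem of Minimizing the Peak Stress in Elastic Contact

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rigid punch is pressed against a homogeneous, isotropic, linear elastic body with Poisson ratio $\nu<1/2$. We seek the shape that minimizes the largest equivalent stress in the body, for a given load and a given area of actual contact. For frictionless contact with a half-space, the optimal value is found exactly. Under the Tresca or von Mises criterion, with shear yield stress $k$, the supremum of the mean contact pressures that can be carried without yield is $3k/(1-2\nu)$. The same constant is obtained, in the limit of small contact area, for smooth bounded bodies clamped on a separate boundary component.

Two further results concern the half-plane in plane strain. Without friction and on a single interval, uniform pressure is optimal for all isotropic convex failure criteria at once. With sliding friction and a free contact set, the optimal mean pressure is $\pi/4$ times the conformal radius of a plane domain read off from the criterion.

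**Key Words.** Contact problems, optimal shape design, elastic limit, quasiconvexity, conformal radius.

## 1. Introduction

The design of contact surfaces has mostly been treated as a problem about the contact pressure. Conry and Seireg (Ref. 1) and Haug and Kwak (Ref. 2) minimized its maximum, and Benedict and Taylor (Ref. 3) proposed the potential energy as a substitute objective. For discrete structures under a volume constraint, Klarbring (Ref. 4) proved that the energy design has uniform contact forces. He also proved that it minimizes the largest force under a sign condition on the flexibility matrix, a condition typical of Hertz-type contact. Later work, such as Refs. 5–7, has likewise aimed at controlling the pressure.

The purpose of lowering the pressure is to prevent failure. Failure, however, depends on the whole stress tensor at every point of the body, and often begins below the surface. The load at first yield is known for particular profiles; see Johnson (Ref. 8) and Ciavarella, Hills, and Monno (Ref. 9). Kim et al. (Ref. 10) compared three profiles, with and without friction, and observed that uniform traction is not always preferable. In recent work on designed interfaces, yield is estimated through the mean pressure (Ref. 11). To our knowledge, the optimum over all shapes has not been determined. This paper determines it in three situations.

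(i) For a frictionless half-space obeying the Tresca, von Mises, or any other even, isotropic, pressure-insensitive convex criterion with shear yield stress $k$,

$$\sup\frac{\text{load carried without yield}}{\text{area of actual contact}}=\frac{3k}{1-2\nu}. \tag{1}$$

The supremum is over all punch shapes, and it is approached by smooth punches with two crossed families of fine grooves. For the von Mises criterion, every nearly optimal design has nearly uniform pressure in the mean-square sense.

(ii) For frictionless line contact on an interval of a half-plane, uniform pressure minimizes the peak stress for every isotropic convex criterion. Here the design selected by the energy is also the strongest one. For several intervals this can fail, and we find the exact worst-case loss.

(iii) For sliding line contact on a half-plane, with only the total contact length prescribed, the optimal value is given by a conformal radius. This holds for every friction coefficient and every convex criterion. For the Tresca criterion, in an explicit range of high friction, no punch is stronger than the Hertzian cylinder.

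Several ideas are borrowed. The upper bound in (1) rests on a form of Šverák's theorem on truncated determinants of Hessians (Ref. 12); see Guerra (Ref. 13) for recent related inequalities. The grooves follow the pattern of a second-rank laminate (Ref. 14). An ordinary laminate would control only the surface stress. To control the interior as well, we build each groove profile from many small oscillations, in the spirit of Kahane's smooth measures (Ref. 15; see also Ref. 16). The upper bound in (iii) adapts Pommerenke's computation of the analytic capacity of linear sets (Ref. 17).

Section 2 describes the state problem. Formula (1) is proved in Sections 3 and 4 and carried over to bounded bodies in Section 5. Sections 6 and 7 contain (ii) and (iii), and Section 8 discusses the scope of the results.

**Notation.** We assume $-1<\nu<1/2$ and put $\kappa=1-2\nu$. The measure of a set $E$ is $|E|$, the mean of a periodic function $m$ is $\langle m\rangle$, and the deviator of a tensor $\sigma$ is $\sigma^D$. The Poisson extension of a bounded function $p$ on the line is $u_p$.

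## 2. State Problem

The body occupies $\{(x,y)\mid x\in\mathbb R^2,\ y>0\}$, with basis $e_1,e_2,n$. The pressure depends on $d$ variables, where $d=2$ in general and $d=1$ in line contact. Let $\mathcal P_d$ be the set of nonzero, nonnegative functions in $L^\infty(\mathbb R^d)$ with compact support. The load, contact area, and mean pressure are

$$W(p)=\int p\,dx,\qquad a(p)=|\{p>0\}|,\qquad \bar p=W(p)/a(p).$$

Let $g$ be the initial gap, $\delta$ the approach of the punch, and $w[p]$ the inward surface displacement. The contact conditions are

$$p\ge0,\qquad w[p]+g-\delta\ge0,\qquad p\,(w[p]+g-\delta)=0. \tag{2}$$

Any $p\in\mathcal P_d$ solves (2) for the gap $g=\delta-w[p]+s$, where $s\ge0$ vanishes exactly on the support of $p$. This gap can be taken smooth when $p$ is smooth. We may therefore use $p$ as the design variable.

Contact is frictionless until Section 7. The stress $\sigma[p]$ is obtained by superposing the classical solutions for sinusoidal pressure (Ref. 8). After Fourier transformation in $x$, it is $M(\xi,y)\hat p(\xi)$, where, with $\omega=\xi/|\xi|$ and $t=y|\xi|$,

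$$M(\xi,y)=e^{-t}\{\Sigma_\omega+t\,(\omega+in)\otimes(\omega+in)\}, \tag{3}$$

$$\Sigma_\omega=-I+\kappa\,\omega^\perp\otimes\omega^\perp. \tag{4}$$

Here $\omega^\perp$ is a unit vector orthogonal to $\omega$ and $n$. In line contact, the principal stresses are consequently

$$-u_p+\tau,\qquad -u_p-\tau,\qquad -2\nu u_p,\qquad\text{where }\tau=y|\nabla u_p|. \tag{5}$$

A *criterion* is a finite, nonnegative, convex function $j$ on symmetric tensors that is positively homogeneous of degree one. Such a function is Lipschitz continuous. The elastic range is $\{j\le k\}$; every closed convex set containing zero in its interior has this form. The cost functional is

$$J(p)=\sup_{x,\ y>0}j(\sigma[p](x,y)). \tag{6}$$

Let $J_0(p)$ be the essential supremum of $j(\sigma[p](\cdot,0))$. By (3), the stress converges in $L^2$ to its surface value as $y\to0$. Hence $J_0\le J$.

**Assumption A.** The criterion is isotropic and even, is unchanged by adding multiples of $I$, and satisfies $j(\operatorname{diag}(1,-1,0))=1$.

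The main examples are the Tresca criterion $j_T=(\sigma_{\max}-\sigma_{\min})/2$ and the von Mises criterion $j_M=|\sigma^D|/\sqrt2$.

**Proposition 2.1.** Under Assumption A,

$$j\ge j_T, \tag{7}$$

$$j(\operatorname{diag}(1,t-1,0))\le1,\qquad 0\le t\le3. \tag{8}$$

**Proof.** The tensors $\operatorname{diag}(\sigma_1,\sigma_2,\sigma_3)$ and $-\operatorname{diag}(\sigma_3,\sigma_2,\sigma_1)$ have the same value of $j$. Their average is $\frac12(\sigma_1-\sigma_3)\operatorname{diag}(1,0,-1)$, so convexity gives (7). For $t=0$ and $t=3$, the tensor in (8) is a unit pure shear plus a multiple of $I$. Convexity gives the intermediate values. □

## 3. Problem (S): Peak Stress Minimization

Given $W>0$ and $a>0$, consider

$$\text{(S)}\qquad \inf\{J(p)\mid p\in\mathcal P_d,\ W(p)=W,\ a(p)=a\}.$$

The ratio $\bar p/J(p)$ is invariant under dilation and under multiplication of $p$ by a positive constant. Thus (S) amounts to finding the supremum of this ratio.

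**Theorem 3.1.** Let $d=2$, and let Assumption A hold. The value of Problem (S) is $\kappa W/(3a)$; that is,

$$\sup_{p\in\mathcal P_2}\frac{\bar p}{J(p)}=\frac3\kappa. \tag{9}$$

There is a minimizing sequence of $C^\infty$ pressures for which each set $\{p>0\}$ is a finite union of rectangles.

We prove the upper bound in (9) here and construct the sequence in Section 4. The first lemma is a whole-plane form of Šverák's inequality (Ref. 12). Its proof is included for completeness.

**Lemma 3.1.** Let $\phi\in C^1(\mathbb R^2)$ have a bounded Lipschitz gradient, and let $h_1\ge h_2$ be the eigenvalues of its Hessian. If $E=\{h_1>1\}$ is bounded up to a null set, then

$$\int_E(1-h_1)(1-h_2)\,dx\le0. \tag{10}$$

**Proof.** Put $T(x)=x-\nabla\phi(x)$. Choose a continuous, compactly supported $\chi\ge0$ such that $\chi(T)=1$ almost everywhere on $E$. The map $T$ is Lipschitz and at bounded distance from the identity, so it is proper and has degree one. The degree formula (Ref. 18) gives

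$$\int_{\mathbb R^2}\chi(T)\det\nabla T\,dx=\int_{\mathbb R^2}\chi\,dx.$$

For every $b\in\mathbb R^2$, the function $|x|^2/2-\phi(x)-b\cdot x$ attains a minimum. At a minimum point, $T(x)=b$, and $h_1\le1$ if $T$ is differentiable there. Since $T$ maps null sets to null sets, almost every $b$ has a preimage outside $E$. Moreover, $\det\nabla T\ge0$ almost everywhere outside $E$. The area formula therefore gives

$$\int_{\mathbb R^2\setminus E}\chi(T)\det\nabla T\,dx\ge\int_{\mathbb R^2}\chi\,dx.$$

Subtraction yields (10). □

**Lemma 3.2.** Under Assumption A, every $p\in\mathcal P_2$ satisfies

$$\kappa W(p)\le3J_0(p)\,a(p). \tag{11}$$

**Proof.** We may assume $J_0(p)<\infty$. Take any $L>0$ with $L\ge J_0(p)$, and put $v=\kappa p/L$. Let $\phi$ be the logarithmic potential of $v$, so that $\Delta\phi=v$ and $\nabla\phi$ is bounded. Its Hessian has Fourier transform $(\omega\otimes\omega)\hat v$. By (4), the tensor $\sigma[p](\cdot,0)+pI$ has eigenvalues $Lh_1,Lh_2,0$. Thus (7) implies, almost everywhere,

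$$h_1+h_2=v\ge0,\qquad h_1\le2,\qquad h_1-h_2\le2. \tag{12}$$

In particular, the Hessian is bounded. Where $v=0$, (12) gives $h_1\le1$. Hence $E=\{h_1>1\}$ is contained in $\{v>0\}$ up to a null set, and Lemma 3.1 applies. Since

$$(1-h_1)(1-h_2)=v-3+(2-h_1)(2-h_2)\ge v-3,$$

we obtain $\int_Ev\le3|E|$. Outside $E$, we have $v\le2$. Therefore $\int v\le3a(p)$, and (11) follows on letting $L$ decrease to $J_0(p)$. □

For the von Mises criterion, the same argument controls the variance of the pressure.

**Corollary 3.1.** Let $j=j_M$, and suppose that $p\in\mathcal P_2$ satisfies $J(p)\le(1+\varepsilon)\kappa\bar p/3$. Then

$$\frac1{a(p)}\int_{\{p>0\}}(p/\bar p-1)^2\,dx\le\varepsilon.$$

**Proof.** Take $L=J(p)$ in the preceding proof. The criterion gives $v^2/3-h_1h_2\le1$, so

$$(1-h_1)(1-h_2)\ge v^2/3-v.$$

Use (10) on $E$ and $0\le v\le2$ elsewhere. This gives $\int v^2\le3\int v$. Hence $\int p^2\le(1+\varepsilon)\bar p^{\,2}a(p)$, which is the assertion. □

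**Example 3.1.** For a von Mises material with $\nu=0.3$ and tensile yield stress $Y=\sqrt3k$, the value (1) is $7.5k\approx4.3Y$. A Hertzian sphere causes yield at a mean pressure of about $1.1Y$ (Ref. 8).

Uniformity of the pressure does not by itself ensure near-optimality. For uniform pressure on a disc, the surface stress just outside the rim is a pure shear of size $\kappa\bar p/2$. Thus $\bar p/J\le2/\kappa$.

## 4. Construction of Minimizing Sequences

Lemma 3.2 uses only the surface stress. To show that it is sharp, we must concentrate the load without creating excessive shear below the surface. For a periodic function $m$ of one variable, put

$$B(m)=\sup_{x,\ y>0}y|\nabla u_m|.$$

By (5), this is the largest in-plane shear caused by $m$. The Poisson formula gives $B(m)\le\|m\|_\infty$.

**Lemma 4.1.** Let $N>1$ and $0<\varepsilon<1$. There is a smooth $2\pi$-periodic function $m$ such that

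$$0\le m\le N,\qquad\langle m\rangle=1,\qquad\langle1_{\{m>0\}}\rangle\le(1+\varepsilon)/N,\qquad B(m)\le\varepsilon.$$

The set $\{m>0\}$ consists of finitely many intervals per period.

**Proof.** Put $\eta=\varepsilon/(4N)$, and choose $\beta<1$ with $1/N<\beta<(1+\varepsilon)/N$. Define trigonometric polynomials by

$$m_0=\beta,\qquad b_l=m_l(1-m_l),\qquad m_{l+1}=m_l+\eta b_l\cos\lambda_lx,$$

where the integers $\lambda_l>3\deg m_l$ remain to be chosen. All $m_l$ take values in $[0,1]$. By orthogonality,

$$\langle m_l\rangle=\beta,\qquad\langle m_{l+1}^2\rangle=\langle m_l^2\rangle+\tfrac12\eta^2\langle b_l^2\rangle. \tag{13}$$

We choose the frequencies inductively so that $B(m_l)<2\eta$. This holds for $l=0$. Given $m_l$, extend $b_l$ to an entire function of $z=x+iy$. The Poisson extension of the increment is

$$V=\eta\operatorname{Re}\big(b_l(z)e^{i\lambda_lz}\big).$$

Choose $y_0>0$ so that $y|\nabla u_{m_l}|\le\eta$ and $|b_l(z)|\le1$ for $0<y\le y_0$. In this strip,

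$$y|\nabla V|\le\eta\,\lambda_lye^{-\lambda_ly}(1+C_l/\lambda_l)\le\eta/2$$

for large $\lambda_l$, where $C_l$ bounds $|b_l'|$ in the strip. For $y\ge y_0$, the quantity $y|\nabla V|$ tends uniformly to zero as $\lambda_l\to\infty$. Thus $B(m_{l+1})<2\eta$ for large $\lambda_l$.

By (13), the series $\sum\langle b_l^2\rangle$ converges. Hence the distance from $m_l$ to $\{0,1\}$ tends to zero in measure.

Take a smooth function $\Theta$ on $[0,1]$ that vanishes exactly on $[0,\eta]$, satisfies $0\le\Theta(t)\le t$, and equals $t$ for $t\ge2\eta$. Since $|\Theta(t)-t|\le2\eta$, we have $B(\Theta(m_l))\le4\eta$. Both $\langle\Theta(m_l)\rangle$ and $\langle1_{\{m_l>\eta\}}\rangle$ tend to $\beta$. For large $l$, the function $m=\Theta(m_l)/\langle\Theta(m_l)\rangle$ has all the stated properties. □

**Lemma 4.2.** Let $j$ be any criterion, let $q\in\mathcal P_d$ be smooth, and let $\omega\in\mathbb R^d$ be a unit vector. With $m$ from Lemma 4.1, put

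$$q_\lambda(x)=q(x)\,m(\lambda\omega\cdot x),$$

$$J^*=\sup_{x,\ 0\le t\le N}j\big(\sigma[q](x,0)+(t-1)q(x)\Sigma_\omega\big).$$

Then, as $\lambda\to\infty$:

(a) $\liminf\bar q_\lambda\ge N\bar q/(1+\varepsilon)$;

(b) $\sigma[q_\lambda](\cdot,0)=\sigma[q](\cdot,0)+(q_\lambda-q)\Sigma_\omega+o(1)$, uniformly;

(c) $\limsup J(q_\lambda)\le\max\{J(q),\ J^*+C\varepsilon\|q\|_\infty\}$, where $C$ depends only on $j$.

**Proof.** Periodic averaging gives $W(q_\lambda)\to W(q)$ and $a(q_\lambda)\to a(q)\langle1_{\{m>0\}}\rangle$. This proves (a).

Write $m(s)=1+\sum_{l\ne0}c_le^{ils}$. The stress due to $qe^{il\lambda\omega\cdot x}$ differs from $qe^{il\lambda\omega\cdot x}M(l\lambda\omega,y)$ by at most a constant times

$$\int\sup_{y\ge0}|M(l\lambda\omega+\xi,y)-M(l\lambda\omega,y)|\,|\hat q(\xi)|\,d\xi.$$

By (3), both $M$ and $|\xi|\nabla_\xi M$ are bounded uniformly in $y$. The integral is therefore bounded uniformly in $l$ and $\lambda$, and it tends to zero by dominated convergence. Since $\sum|c_l|<\infty$, we obtain, uniformly in $x$ and $y\ge0$,

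$$\sigma[q_\lambda](x,y)=\sigma[q](x,y)+q(x)S(\lambda\omega\cdot x,\lambda y)+o(1), \tag{14}$$

where $S(s,y)=\sum_{l\ne0}c_le^{ils}M(l\omega,y)$.

By (3), $S$ is the sum of $(u_m-1)\Sigma_\omega$ and a pure shear of size $y|\nabla u_m|\le\varepsilon$. The shear vanishes at $y=0$, which gives (b).

For $y\ge\lambda^{-1/2}$, the second term of (14) tends uniformly to zero. For $y\le\lambda^{-1/2}$, the first term is $\sigma[q](x,0)+o(1)$, because $\hat q$ is integrable. Since $0\le u_m\le N$, these two observations give (c). □

**Proof of Theorem 3.1.** Lemma 3.2 gives the upper bound in (9). For the lower bound, let $\varepsilon$ be small. The constants below depend only on $j$ and $\nu$.

Take a smooth $\chi$, positive exactly on the open unit square, with $0\le\chi\le1$ and $\bar\chi\ge1-\varepsilon$. Put $q_0=\chi/(\kappa N)$, where $N>1$ is so large that $|\sigma[q_0]|\le\varepsilon$ everywhere. In particular, $q_0\le\varepsilon$.

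Apply Lemma 4.2 to $q_0$, with this $N$ and $\omega=e_2$. Up to multiples of $I$ and errors $O(\varepsilon)$, the tensors defining $J^*$ are $(t\chi/N)\,e_1\otimes e_1$. By (8), $J^*\le1+C\varepsilon$. For large $\lambda$, we obtain a smooth pressure $q_1$ with

$$0\le\kappa q_1\le1,\qquad\kappa\bar q_1\ge1-C\varepsilon,\qquad J(q_1)\le1+C\varepsilon,$$

$$\sigma[q_1](\cdot,0)=q_1\Sigma_{e_2}+O(\varepsilon).$$

Keep $q_1$ fixed, and apply the lemma to it with $N=3$ and $\omega=e_1$. The tensors defining $J^*$ are now

$$-tq_1I+\kappa q_1\operatorname{diag}(1,t-1,0)+O(\varepsilon),\qquad0\le t\le3.$$

Again (8) gives $J^*\le1+C\varepsilon$. For large $\lambda$, the resulting smooth pressure $q_2$ satisfies

$$\kappa\bar q_2\ge3-C\varepsilon,\qquad J(q_2)\le1+C\varepsilon.$$

It is positive exactly on a finite union of rectangles. Letting $\varepsilon\to0$ and rescaling completes the proof. □

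## 5. Bodies of General Shape

Let $\Omega\subset\mathbb R^3$ be a bounded domain of the same material. Suppose that its boundary is the disjoint union of two nonempty closed $C^\infty$ surfaces $\Gamma_0$ and $\Gamma$. The body is clamped on $\Gamma_0$ and loaded only by a bounded pressure $p\ge0$ on $\Gamma$. Define $W(p)$, $a(p)$, and $\bar p$ using surface measure, and put

$$J_\Omega(p)=\sup_\Omega j(\sigma),\qquad H_\Omega(a)=\sup\{\bar p/J_\Omega(p)\mid0<a(p)\le a\}.$$

Keeping $\Gamma_0$ and $\Gamma$ apart excludes the stress singularities that can occur at the edge of a clamp.

We use two standard facts about elliptic boundary problems (Refs. 19 and 20).

(E1) The map $\mathcal B$ from the pressure to the boundary stress on $\Gamma$ is a classical pseudodifferential operator of order zero. Its principal symbol is that of the tangent half-space, namely (4). For $p\in L^2$, the stresses on parallel surfaces converge to $\mathcal Bp$ as distributions.

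(E2) For smooth data, the stress and its derivatives are bounded locally, up to the boundary, in terms of the data and the local $L^2$ norm of the displacement gradient. The constants are uniform over uniformly smooth boundaries.

**Theorem 5.1.** For such a body, under Assumption A,

$$\lim_{a\to0}H_\Omega(a)=3/\kappa.$$

**Proof.** *Upper bound.* Let $a(p)\le a$ and $J_\Omega(p)\le1$. By (E1) and convexity, $j(\mathcal Bp)\le1$ almost everywhere. An operator $\mathcal R$ of order $-1$ on a compact surface maps $L^3$ into $W^{1,3}\subset L^\infty$. Therefore

$$\|\mathcal Rp\|_\infty\le Ca^{1/3}\|p\|_\infty. \tag{15}$$

The operator $p\mapsto\operatorname{tr}\mathcal Bp+3p$ has principal symbol $\kappa$. Its value equals $-3n\cdot(\mathcal Bp)^Dn$, with $n$ the unit normal, and is bounded by (7). Hence

$$\kappa\|p\|_\infty\le C+Ca^{1/3}\|p\|_\infty.$$

It follows that $\|p\|_\infty\le C$ for small $a$.

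Fix $\varepsilon\in(0,1)$ and a finite atlas of isothermal charts. Write $\Gamma(b,r)$ for the geodesic disc with center $b$ and radius $r$. Take $r$ so small that every $\Gamma(b,2r)$ lies in a fixed compact part of one chart, with the area density varying over the disc by a factor at most $1+\varepsilon$. Choose cutoffs $0\le\chi_b\le1$, supported in $\Gamma(b,r)$, equal to one on $\Gamma(b,(1-\varepsilon)r)$, and bounded in $C^\infty$ uniformly in $b$.

Regard $\chi_bp$ as a pressure on the flat half-space, and express $\mathcal Bp$ in the orthonormal frame of the chart. The chart is conformal, and (4) depends only on the direction of $\xi$. Thus the principal symbols cancel in

$$\sigma[\chi_bp](\cdot,0)-\chi_b\mathcal Bp.$$

On $\Gamma(b,2r)$, this difference is given by an operator of order $-1$. On the rest of the coordinate plane, it is given by a bounded kernel. By (15), $J_0(\chi_bp)\le1+Ca^{1/3}$, where $C$ depends on $r$ and $\varepsilon$ but not on $b$ or $p$. Lemma 3.2 now gives

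$$\kappa\int_{\Gamma(b,(1-\varepsilon)r)}p\le3(1+\varepsilon)(1+Ca^{1/3})\,|\{p>0\}\cap\Gamma(b,r)|.$$

Integrate over $b\in\Gamma$ and use Fubini's theorem to obtain

$$\kappa\bar p\le3(1+\varepsilon)(1+Ca^{1/3})\frac{\max_b|\Gamma(b,r)|}{\min_b|\Gamma(b,(1-\varepsilon)r)|}.$$

Letting $a$, $r$, and $\varepsilon$ tend to zero, in that order, proves the upper bound.

*Lower bound.* Fix a smooth $p\in\mathcal P_2$. Near one of its points, represent $\Gamma$ as a graph over the tangent plane, and apply the pressure $p_r(x)=p(x/r)$. As $r\to0$, we have $a(p_r)\to0$ and $\bar p_r\to\bar p$.

Dilate the body by $1/r$. Let $v_r$ and $\sigma_r$ be the displacement and stress in the dilated problem; the dilation leaves stress values unchanged. Korn's inequality and the estimates of $\|v\|_{L^6(\Omega)}$ and $\|v\|_{L^4(\Gamma)}$ by $\|\nabla v\|_{L^2(\Omega)}$ are invariant under dilation. Consequently, $\|\nabla v_r\|_{L^2}$ and $\|v_r\|_{L^6}$ are bounded.

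The dilated boundary converges locally smoothly to a plane. Testing against compactly supported functions shows that every weak limit of $v_r$ is the unique finite-energy half-space solution with pressure $p$. The work of the load converges, by local compactness of traces, so the energies converge as well. Extending all stresses by zero, we conclude that

$$\sigma_r\to\sigma[p]\quad\text{strongly in }L^2(\mathbb R^3).$$

By (E2), the fields $\sigma_r$ have uniformly bounded gradients in the dilated bodies. Suppose that $J_\Omega(p_r)>J(p)+2\varepsilon$ along a sequence. Then $j(\sigma_r)>J(p)+\varepsilon$ on sets whose volume is bounded below, which contradicts strong convergence. Thus $\limsup J_\Omega(p_r)\le J(p)$, and Theorem 3.1 gives the lower bound. □

## 6. Comparison with the Uniform Pressure Design

We turn to line contact on the half-plane and prescribe the potential contact zone, as in Ref. 4. For an isotropic criterion, which need not satisfy Assumption A, define

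$$\gamma(\theta)=\frac1\pi\,j\big(\operatorname{diag}(\sin\theta-\theta,\,-\sin\theta-\theta,\,-2\nu\theta)\big),\qquad\gamma_*=\max_{0\le\theta\le\pi}\gamma(\theta).$$

**Theorem 6.1.** Let $j$ be any isotropic criterion. In frictionless line contact, every $p\in\mathcal P_1$ supported in $[-1,1]$ satisfies

$$\gamma_*W(p)/2\le J(p)\le\gamma_*\|p\|_\infty. \tag{16}$$

Hence uniform pressure minimizes $J$ for a given load on this interval. It is the only minimizer if $\gamma_*>0$. The upper bound in (16) holds for every $p\in\mathcal P_1$.

**Proof.** For fixed $u_p$, the value of $j$ on the stresses (5) is an even convex function of $\tau$. It is therefore nondecreasing for $\tau\ge0$.

Let $Q=\|p\|_\infty$. The function $u_p$ is the real part of a holomorphic map into the strip $0<\operatorname{Re}\zeta<Q$. The Schwarz–Pick lemma gives

$$y|\nabla u_p|\le(Q/\pi)\sin(\pi u_p/Q).$$

This proves the upper bound.

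For the lower bound, put $P=W(p)/2$ and introduce the conformal coordinates

$$s+i\theta=\log\frac{z-1}{z+1},\qquad z=x+iy,\qquad0<\theta<\pi.$$

The function $U(s,\theta)=u_p(z)$ is bounded and harmonic, and it vanishes on $\theta=0$. Since $2y/|z^2-1|=\sin\theta$, we have $\tau=|\nabla U|\sin\theta$. As $y\to\infty$ on the imaginary axis, $\theta\sim2/y$ and $u_p\sim W(p)/(\pi y)$. Thus

$$U_\theta(0,0)=P/\pi. \tag{17}$$

Define $\Lambda(\theta)=\sup_sU(s,\theta)/\theta$, and fix $\theta_0\in(0,\pi)$. The maximum principle for bounded harmonic functions in a strip gives

$$U(s,\theta)\le\Lambda(\theta_0)\,\theta,\qquad0\le\theta\le\theta_0. \tag{18}$$

Hence $\Lambda$ is nondecreasing, and $\Lambda(\theta_0)\ge P/\pi$ by (17). By Hopf's lemma, the last inequality is strict unless $U\equiv P\theta/\pi$, that is, unless $p$ is uniform on $[-1,1]$.

Choose $s_l$ with $U(s_l,\theta_0)\to\Lambda(\theta_0)\theta_0$. A subsequence of the translates $U(s+s_l,\theta)$ converges locally, with derivatives, to a harmonic function $V$. This function satisfies (18), with equality at $(0,\theta_0)$. Therefore $V_\theta(0,\theta_0)\ge\Lambda(\theta_0)$. At the corresponding points of the body,

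$$u_p\to\Lambda(\theta_0)\theta_0,\qquad\liminf\tau\ge\Lambda(\theta_0)\sin\theta_0.$$

Monotonicity in $\tau$ and homogeneity give

$$J(p)\ge\pi\Lambda(\theta_0)\gamma(\theta_0)\ge P\gamma(\theta_0),$$

which proves (16).

Finally, suppose that $\gamma_*>0$. Since $\gamma(0)=0$, the maximum is attained at some $\theta_*>0$. If $p$ is not uniform, letting $\theta_0$ increase to $\theta_*$ gives $J(p)\ge\pi\Lambda(\theta_*/2)\gamma_*>P\gamma_*$. □

**Example 6.1.** For the Tresca criterion,

$$\pi\gamma(\theta)=\max\{\sin\theta,\ (\sin\theta+\kappa\theta)/2\}.$$

If $\nu\ge1/4$, then $\gamma_*=1/\pi$. The classical first-yield pressure $\pi k$ of the uniformly loaded strip (Ref. 8) is thus the largest nominal pressure that any frictionless profile can carry elastically on that strip. The theorem also covers the von Mises, Mohr–Coulomb, and Drucker–Prager criteria, with the same optimal pressure distribution.

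## 7. Sliding Friction

Let the punch slide across the half-plane, so that $\sigma_{xy}=fp$ on the surface, where $f\ge0$. The gap is recovered from (2) as before, with $w[p]$ including the effect of friction. Put $c=1+if$ and

$$F(z)=\frac1{\pi i}\int\frac{p(t)}{t-z}\,dt. \tag{19}$$

Then $F$ belongs to the Hardy space $H^2$, its real part is $u_p$, and $\pi yF(iy)\to W(p)$ as $y\to\infty$. The Kolosov–Muskhelishvili formulas (Ref. 21) give

$$\tfrac12(\sigma_{xx}+\sigma_{yy})=-\operatorname{Re}(cF),\qquad\tfrac12(\sigma_{yy}-\sigma_{xx})+i\sigma_{xy}=i(fF+cyF'). \tag{20}$$

The out-of-plane normal stress is $\nu(\sigma_{xx}+\sigma_{yy})$. In this section, $J$ refers to this stress field.

Let $S_f(\zeta)$ be the tensor obtained by putting $F=\zeta$ and $y=0$ in these formulas. It is real-linear in $\zeta$, and

$$\sigma=S_f(F)+O(y|F'|). \tag{21}$$

Define

$$D=\{\zeta\in\mathbb C\mid j(S_f(|\operatorname{Re}\zeta|+i\operatorname{Im}\zeta))<1\}.$$

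This open set is star-shaped about zero and symmetric about the imaginary axis. Let $R$ be its conformal radius at zero, that is, the modulus of the derivative at zero of a conformal map from the unit disc onto $D$ that fixes zero. Put $R=\infty$ if $D=\mathbb C$.

**Theorem 7.1.** In sliding line contact on the half-plane, for every criterion and every $f\ge0$,

$$\sup_{p\in\mathcal P_1}\frac{\bar p}{J(p)}=\frac{\pi R}4. \tag{22}$$

The supremum is unchanged if $p$ is required to be smooth, with $\{p>0\}$ a finite union of intervals.

**Proof.** *Upper bound.* Assume $R<\infty$. Let $\psi$ map $D$ conformally onto the strip $|\operatorname{Re}\zeta|<1$, with $\psi(0)=0$ and $\psi'(0)>0$. Then $\psi'(0)=4/(\pi R)$. By uniqueness, $\psi$ commutes with reflection in the imaginary axis. It therefore preserves the sign of the real part.

Suppose that $J(p)<1$. Almost everywhere on the axis, $F$ has a nontangential limit, and Cauchy's estimate then gives $yF'\to0$. By (21), the boundary values satisfy $j(S_f(F))\le J(p)$. The Poisson formula and Jensen's inequality extend this bound to the half-plane. Thus $F$ takes its values, and almost all its boundary values, in $D$.

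The harmonic function $V=\operatorname{Re}\psi(F)$ lies between zero and one. Its boundary values vanish almost everywhere on $\{p=0\}$. Hence $\pi yV(iy)\le a(p)$. Letting $y\to\infty$ gives $\psi'(0)W(p)\le a(p)$, or $\bar p\le\pi R/4$. The upper bound follows by homogeneity.

*Lower bound.* We first claim that, for every $\varepsilon>0$, there is a smooth $q\in\mathcal P_1$, positive exactly on finitely many intervals, whose integral (19), denoted by $G$, satisfies

$$0\le q\le1,\qquad\bar q\ge1-\varepsilon,\qquad y|G'|\le\varepsilon. \tag{23}$$

To see this, use Lemma 4.2 with $d=1$, taking the maximum in-plane shear as the criterion. The frictionless cost is then $\sup y|G'|$, and the criterion is unaffected by multiples of $\Sigma_{e_1}$. Start from $\chi/N$, where $0\le\chi\le1$ is smooth and positive exactly on an interval, $\bar\chi$ is close to one, and $N$ is large. Parts (a) and (c), with a sufficiently small parameter in Lemma 4.1, give (23).

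Fix $\rho>0$ and $0<r<1$. The domain $D_\rho=D\cap\{|\zeta|<\rho\}$ is also star-shaped and symmetric. Let $R_\rho$ be its conformal radius, and let $\varphi$ map the strip conformally onto $D_\rho$, with $\varphi(0)=0$ and $\varphi'(0)=\pi R_\rho/4$. Put

$$F=\varphi(rG),\qquad p=\operatorname{Re}F|_{y=0}.$$

The function $F$ is smooth up to the axis and is $O(1/z)$ at infinity. It is therefore the integral (19) of $p$. Moreover,

$$p\ge0,\qquad\{p>0\}=\{q>0\},\qquad W(p)=r\varphi'(0)W(q).$$

Cauchy's estimate gives $|\varphi'(rG)|\le\rho/(1-r)$. Since $j(S_f(F))<1$, relations (21) and (23) imply

$$J(p)\le1+\frac{C\rho\varepsilon}{1-r},\qquad\bar p\ge r(1-\varepsilon)\frac{\pi R_\rho}4.$$

Let $\varepsilon\to0$, then $r\to1$, and finally $\rho\to\infty$. The domains $D_\rho$ exhaust $D$, so $R_\rho\to R$. □

The case $f=0$ measures how far Theorem 6.1 can fail on a disconnected zone.

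**Corollary 7.1.** Let $f=0$, and let $j$ be isotropic with $\gamma(\pi)>0$. For a finite union $E$ of bounded intervals and $p\in\mathcal P_1$ vanishing outside $E$, let $p_E$ be the uniform pressure on $E$ with the same load. Then

$$\sup_{E,\,p}\frac{J(p_E)}{J(p)}=\frac{\gamma_*}{\gamma(\pi)}.$$

**Proof.** Here $D$ is the strip $|\operatorname{Re}\zeta|<1/\gamma(\pi)$, so $\pi R/4=1/\gamma(\pi)$.

Put $P=W(p)/|E|$. As the rightmost endpoint of $E$ is approached along the ray of angle $\theta$, the field of $p_E$ satisfies $u_{p_E}\to P\theta/\pi$ and $\tau\to(P/\pi)\sin\theta$. Together with the upper bound in (16), this gives $J(p_E)=P\gamma_*$. Thus $J(p_E)/J(p)\le\gamma_*\bar p/J(p)$, with equality when $E=\{p>0\}$. Now apply Theorem 7.1. □

For the Tresca criterion and $\nu\ge1/4$, the factor is $2/(\pi\kappa)$. It is about $1.59$ at $\nu=0.3$ and tends to infinity as $\nu\to1/2$.

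At high friction, on the other hand, there may be nothing to gain by dividing the contact.

**Corollary 7.2.** Let $j=j_T$, and suppose that

$$f\ge2/5,\qquad\kappa\sqrt{1+f^2}\le f. \tag{24}$$

Then the supremum (22) equals $\pi/(4f)$ and is attained by the Hertz pressure $p(x)=\sqrt{(1-x^2)_+}$.

**Proof.** By (20),

$$j_T=\max\{\tau,\ (\tau+\kappa|\operatorname{Re}(cF)|)/2\},\qquad\tau=|fF+cyF'|.$$

Since $\kappa|c|\le f$, we have $j_T(S_f(\zeta))=f|\zeta|$. Hence $R=1/f$.

The Hertz pressure has $\bar p=\pi/4$. In the coordinates $z=\cosh(\alpha+i\beta)$, with $\alpha>0$ and $0<\beta<\pi$, it gives

$$F=ie^{-\alpha-i\beta},\qquad yF'/F=-(\cot\beta+i\coth\alpha)^{-1}.$$

As $|F|\le1$, it suffices to prove $\tau\le f$. Put $t=\tanh\alpha$. The number $yF'/F$ lies on the circle with center $it/2$ and radius $t/2$. Using $f\ge2/5$, we obtain

$$\frac{2e^\alpha\tau}f\le\sqrt{(2-t)^2+t^2/f^2}+t\sqrt{1+f^{-2}}\le\sqrt{4-4t+7.25t^2}+2.7t.$$

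For $0\le t\le1$, expansion gives

$$(2-0.7t+t^2+t^3)^2-(4-4t+7.25t^2)\ge t\,(1.2-2.76t+2.2t^2)\ge0,$$

the last quadratic having negative discriminant. Therefore

$$\frac{2e^\alpha\tau}f\le(1+t)(2+t^2)\le\frac{2(1+t)}{\sqrt{1-t^2}}=2e^\alpha.$$

Thus $\tau\le f$. □

For $\nu=0.3$, condition (24) holds whenever $f\ge0.44$.

## 8. Conclusions and Comments

The results clarify when uniform pressure is the right design aim if the objective is strength. On a single interval in frictionless line contact, it is exactly optimal, whatever the isotropic convex criterion. On the frictionless von Mises half-space with a free contact set, near-uniformity is necessary for near-optimality, but the geometry of the contact set also matters. With friction in the range (24), the Hertz pressure is optimal for the Tresca criterion.

Formula (1) can also be read as a bound on the real area of contact. A frictionless contact that carries the load $W$ on a half-space without yield has area at least $(1-2\nu)W/(3k)$, however the punch is shaped or textured, and the constant cannot be improved.

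Theorems 3.1, 5.1, and 7.1 determine optimal values. Attainment has been proved only in Theorem 6.1 and Corollary 7.2. The minimizing sequences occupy a small fraction of their nominal area and use many widely separated length scales. They show what linear elasticity permits, and no restriction on manufacture has been imposed. The three-dimensional problem with a prescribed contact zone, or with friction, is not solved here.
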